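\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\UF}{\operatorname{UF}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SL}{\mathbb{S}_{\cL}}
\newcommand{\hb}{\hat\beta}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{Outliers that the deepest projection regression ignores:\\ zero influence and cube-root consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deepest projection regression functional is known to have a small maximum bias. We ask which contaminations move it at all.

Let the carriers be spherical in dimension $p\ge2$. Any fraction $\ep<1/2$ of outliers whose carriers lie in a hyperplane through the origin leaves the functional \emph{exactly} at the true parameter, provided that the outliers avoid a wedge around the true fit. The width of the wedge is of order $\ep$ as $\ep\to0$. Consequently the influence function is identically zero, which corrects the formula in the literature. At the normal model, the influence function of the Maronna--Yohai P-estimate vanishes as well.

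In samples the outliers affect the rate of convergence. With $n$ normal observations and a fraction $\ep\gg n^{-1/2}$ of outliers located at $p-1$ points, the error has exact order $\min\{\ep,(n\ep^2)^{-1/3}\}$. It peaks at $n^{-1/5}$, then \emph{decreases} as more outliers are added, and is of order $n^{-1/3}$ for fixed $\ep$. For fewer points, the upper bound holds up to a logarithmic factor and the order $n^{-1/5}$ is still reached.

\medskip\noindent\textbf{Key words and phrases:} projection regression depth, P-estimates, influence function, point-mass contamination, cube-root asymptotics.

\medskip\noindent\textbf{Running title:} Zero influence of deepest projection regression.
\end{abstract}

\section{Introduction}

Let a response $y\in\R$ and a carrier $x\in\R^p$ obey the linear model
\begin{equation}\label{model}
y=x'\beta_0+e,
\end{equation}
and let $F$ be their joint distribution. Gross errors are described by $F(\ep,G)=(1-\ep)F+\ep G$, where $0<\ep<1/2$ and $G$ is arbitrary.

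A candidate fit can be judged by regressing its residuals on each projection $x'v$, since a good fit leaves no slope in any direction. Maronna and Yohai (1993) (MY93) measured this slope by a median of ratios and minimized its largest standardized value. Their P-estimates are root-$n$ consistent and have a maximum bias of at most about twice the lower bound for equivariant estimates. Zuo (2018a) turned the construction into a notion of depth. Zuo (2018b) (Z18b) studied the robustness of the deepest fit $T^*$, placing its maximum bias between a quantile $b=b(\ep)$ and $2b$. Computation and uniqueness were taken up in Zuo (2019a,b).

The maximum bias describes the most harmful contamination. We ask the opposite question: \emph{which contaminations do no harm at all?} For a median one expects almost none, because a median responds to the side on which an outlier lies, however remote it is. Accordingly, nonzero influence functions (IF) were found for the halfspace median (Chen and Tyler (2002)), the projection median (Zuo, Cui and Young (2004) (ZCY04)) and the deepest regression (Van Aelst and Rousseeuw (2000)). Z18b reports a nonzero IF for $T^*$ too, and lists that of the P-estimates as unknown.

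We find that $T^*$ behaves quite differently. It is exactly unbiased under a large class of contaminations, of any size below $1/2$, and its IF is zero everywhere. Redescending estimators also discard some outliers, but only those at a fixed distance from the true fit. For $T^*$ the required distance tends to zero with $\ep$.

There are two reasons. In directions $v$ almost orthogonal to the outlying carriers, the ratios of the outliers are almost infinite, so moving the fit towards the outliers cannot improve these directions. In the same directions, any such move increases the spread of the \emph{clean} ratios. This second effect has no analogue in the location model. It is only quadratic, and in a sample it competes with noise of Brownian type. That competition produces the rates stated in the abstract, by a mechanism related to that of Kim and Pollard (1990).

Section 2 defines the functional and collects elementary facts. Section 3 treats the bias and the IF. Section 4 determines the rates of convergence under contamination, and Section 5 closes with a discussion.

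\section{The deepest projection regression functional}

For a distribution $H$ of $(y,x)$, a fit $\beta\in\R^p$ and a unit vector $v$, put
\[
M(\beta,v;H)=\Med_{x'v\ne0}\Big(\frac{y-x'\beta}{x'v}\Big),\qquad
\UF(\beta;H)=\sup_{\|v\|=1}|M(\beta,v;H)|,
\]
with the midpoint convention for the median. The functional is $T^*(H)=\arg\min_\beta\UF(\beta;H)$. Z18b divides the unfitness $\UF$ by a scale of $y$, which does not change the minimizers. We omit $H$ when it is clear, and write $Hg=\int g\,dH$.

\head{Remarks 2.1}

(I) $T^*$ is regression, scale and orthogonally equivariant. \emph{In all proofs we take $\beta_0=0$.} We do not use affine equivariance, since general linear maps do not preserve the constraint $\|v\|=1$.

(II) $M$ is odd in $v$, so $\UF=\sup_vM$. Also $M(\beta+tv,v)=M(\beta,v)-t$, which gives
\begin{equation}\label{coer}
\UF(\beta)\ge\|\beta\|-\UF(0).
\end{equation}
Hence every minimizer has norm at most $2\UF(0)$.

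(III) Let $f_{\gamma,v}(y,x)=\sgn(y-x'\gamma)\sgn(x'v)$. Then $f_{\beta+tv,v}$ is nonincreasing in $t$, and
\begin{equation}\label{sign}
Hf_{\beta+tv,v}>0\ \Rightarrow\ M(\beta,v)\ge t,\qquad
Hf_{\beta+tv,v}<0\ \Rightarrow\ M(\beta,v)\le t.
\end{equation}

We work with $p\ge2$ under one of two assumptions on (\ref{model}), the second a special case of the first.

\head{(A)} $x$ is spherically distributed with $P(x=0)=0$. The error $e$ is independent of $x$ and has a symmetric density that is strictly decreasing in $|e|$.

\head{(N)} $x\sim N(0,I_p)$ and $e\sim N(0,1)$ are independent.

\medskip
Under (A), let $J_\rho$ be the distribution function of $(e-\rho x_2)/x_1$, and put $\rho(\beta,v)=\|\beta-(\beta'v)v\|$. By sphericity,
\begin{equation}\label{clean}
Ff_{\beta+tv,v}=1-2J_{\rho(\beta,v)}(t+\beta'v).
\end{equation}
The law $J_\rho$ is symmetric, has a positive density and depends continuously on $\rho$. Define
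\[
q(s,\rho)=J_\rho^{-1}\Big(\frac{1+s}2\Big),\qquad \delta=\frac{\ep}{1-\ep},\qquad b=q(\delta,0).
\]
This is the $b$ of Z18b. For $t>0$ and fixed $x$ with $x_1x_2\ne0$, the probability of $|e-\rho x_2|\le t|x_1|$ is strictly decreasing in $\rho\ge0$. Therefore
\begin{equation}\label{mono}
q(s,\rho)\text{ is strictly increasing in }\rho\text{ whenever }0<s<1.
\end{equation}
Under (N), $J_\rho$ is Cauchy and $q(s,\rho)=(1+\rho^2)^{1/2}\tan(\pi s/2)$.

By (\ref{sign}) and (\ref{clean}), $\UF(0;F(\ep,G))\le b$ for every $G$. So all minimizers lie in $\{\|\beta\|\le2b\}$.

\section{Insensitivity of the deepest projection regression functional}

\subsection{Contaminations without bias}

\head{Proposition 3.1} Assume (A) and let $0<\ep<1/2$. Suppose that for some unit vector $\ell$,
\[
x'\ell=0\quad\text{and}\quad|y-x'\beta_0|>2b\|x\|\qquad G\text{-almost surely}.
\]
Then $\beta_0$ is the unique minimizer of $\UF(\cdot\,;F(\ep,G))$.

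\head{Proof:} Write $H=F(\ep,G)$. For any $\beta$ with $y\neq x'\beta$ $G$-almost surely, put $s(\beta)=\sup_wGf_{\beta,w}\in[0,1]$. We first show, using only $x'\ell=0$, that
\begin{equation}\label{low}
\UF(\beta)\ge|\beta'\ell|+q\big(\delta s(\beta),\rho(\beta,\ell)\big).
\end{equation}
Choose the sign of $\ell$ so that $\beta'\ell\le0$. Fix a unit vector $w$ and let $v_\eta=(\ell+\eta w)/\|\ell+\eta w\|$, with $\eta\downarrow0$. Under $G$, the projection $x'v_\eta$ tends to zero and has the sign of $x'w$. Dominated convergence and (\ref{clean}) give, for each $t$,
\[
(1-\ep)^{-1}Hf_{\beta+tv_\eta,v_\eta}\longrightarrow1-2J_{\rho(\beta,\ell)}(t-|\beta'\ell|)+\delta\,Gf_{\beta,w}.
\]
The limit is positive when $t<|\beta'\ell|+q(\delta Gf_{\beta,w},\rho(\beta,\ell))$, and then $\UF(\beta)\ge t$ by (\ref{sign}). Taking the supremum over $w$ proves (\ref{low}).

Next let $t>q(\delta s(0),0)\ge0$. For every $v$ we have $Gf_{tv,v}\le Gf_{0,v}\le s(0)$ and $Ff_{tv,v}<-\delta s(0)$. Hence
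\[
\UF(0)\le q(\delta s(0),0).
\]
If $s(0)=0$, the claim follows from (\ref{coer}). Otherwise consider $0<\|\beta\|\le2b$. The residual condition gives $\sgn(y-x'\beta)=\sgn y$ under $G$, so $s(\beta)=s(0)$. At least one of $|\beta'\ell|$ and $\rho(\beta,\ell)$ is positive. Thus (\ref{low}) and (\ref{mono}) yield $\UF(\beta)>\UF(0)$. \pend

\medskip
For a point mass the functional can be found completely. It either ignores the point or passes through it.

\head{Proposition 3.2} Assume (A), and let $G$ be the point mass at $(y_0,x_0)$ with $x_0\ne0$. Put $e_0=y_0-x_0'\beta_0$ and $\beta_1=\beta_0+e_0x_0/\|x_0\|^2$. Then
\[
T^*(F(\ep,G))=\begin{cases}\beta_0,&|e_0|>2b\|x_0\|,\\ \beta_1,&|e_0|<2b\|x_0\|.\end{cases}
\]
In the case of equality, the minimizers are exactly $\beta_0$ and $\beta_1$.

\head{Proof:} Let $\Pi=\{\beta:x_0'\beta=y_0\}$ and take a unit vector $\ell\perp x_0$. Off $\Pi$ we have $s(\beta)=1$, so (\ref{low}) gives $\UF(\beta)\ge b$, strictly if $\beta\ne0$. In particular $\UF(0)=b$ if $0\notin\Pi$.

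Now let $\beta\in\Pi$. If $x_0'v=0$, the point is discarded and $M(\beta,v)=-\beta'v$. Otherwise its ratio is $0$, and $M(\beta,v)$ is the middle one of the three numbers $0$ and $-\beta'v\pm q(\delta,\rho(\beta,v))$. By (\ref{mono}),
\[
\UF(\beta)=\max\{(\|\beta\|-b)_+,\ \|\beta-\beta_1\|\}.
\]
On $\Pi$ this is minimized only at $\beta_1$, with value $(|e_0|/\|x_0\|-b)_+$. Comparing that value with $b$ finishes the proof. \pend

\head{Remarks 3.1}

(I) Proposition 3.1 covers outliers at any $p-1$ points, and outliers with any distribution for which one carrier is recorded as zero. Their residuals need not be large. Under (N) with $\ep=0.1$ one has $2b<0.36$.

(II) Proposition 3.2 shows that the constant $2b$ in Proposition 3.1 cannot be lowered, and that the maximum bias equals $2b$. The attainment of $2b$ by point masses is due to MY93 for a variant of their estimate; see Remarks 3.3 of Z18b. The case of equality also shows that the deepest fits need not form a convex set.

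(III) \emph{The number $p-1$ is sharp.} Under (N), let $G$ consist of $p$ atoms $(\tilde y_j,\tilde x_j)$, each of mass at least $\kappa$, with linearly independent carriers and $|\tilde y_j|>2b\|\tilde x_j\|$. Put $z_j=\sgn(\tilde y_j)\tilde x_j$ and let $\zeta$ be the unit vector along $\sum_jz_j$. On the set where all $z_j'v>0$ we have $M(0,v)=b$ and $\zeta'v\ge c>0$, so $M(t\zeta,v)\le b\sqrt{1+t^2}-ct$. Elsewhere $M(t\zeta,v)\le t+q(\delta(1-\kappa),t)$ for small $t>0$. Thus $\UF(t\zeta)<\UF(0)$ for small $t>0$.

(IV) \emph{The outliers need not coincide exactly.} Under (N), suppose that $G$-almost surely $|y|>3b\|x\|>0$ and $\sgn(y)x$ makes an angle less than $\alpha<\pi/2$ with a unit vector $z$. If $(1+b^2)\sin^2\alpha\le b^2/2$, then every minimizer satisfies
\[
\|\beta\|\le 4b^{-1}\sin\alpha.
\]
To see this, choose $v$ with $z'v=\sin\alpha$ and $a:=\beta'v\le\|\beta\|\sin\alpha$. Then $Gf_{\beta+tv,v}\to1$ as $t\downarrow b$, so $\UF(\beta)\le b$ forces $b(1+\|\beta\|^2-a^2)^{1/2}\le b+a$. Hence $a\ge0$ and $b^2\|\beta\|^2\le2ab+(1+b^2)a^2$, which gives the bound. Note that the bound decreases as $\ep$ grows.

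\subsection{Influence function}

The IF of a functional $T$ at $(y_0,x_0)$ is $\lim_{\ep\downarrow0}\{T(F(\ep,G))-T(F)\}/\ep$, where $G$ is the point mass at $(y_0,x_0)$.

\head{Corollary 3.1} Under (A), the IF of $T^*$ exists and equals zero at every $(y_0,x_0)\in\R^{p+1}$.

\head{Proof:} If $x_0=0$ or $e_0=0$, then $\UF(0)=0$ and (\ref{coer}) applies. Otherwise $2b\|x_0\|<|e_0|$ for small $\ep$, and Proposition 3.2 applies. \pend

\medskip
The same conclusion holds for the affine equivariant P-estimate of MY93,
\[
T_{P1}(H)=\arg\min_\beta A(\beta),\qquad A(\beta)=\sup_{\|v\|=1}|M(\beta,v;H)|\operatorname{MAD}(H_{x'v}),
\]
where $H_{x'v}$ is the law of $x'v$ and MAD is the median absolute deviation from the median.

\head{Proposition 3.3} Let $p\ge2$, and let $x$ and $e$ be independent, centered, nondegenerate normal variables. For each fixed point mass $G$, every minimizer satisfies $T_{P1}(F(\ep,G))=\beta_0+O(\ep^2)$ as $\ep\downarrow0$. Hence the IF of $T_{P1}$ is identically zero.

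\head{Proof:} By equivariance we may assume (N). The MAD in $A$ equals $S_\ep(x_0'v)$, where $S_\ep(a)$ is the MAD of $N(0,1)$ contaminated at $a$. Let $B=\Phi^{-1}((1+\delta)/2)=O(\ep)$. The contaminated median is $\mu=\Med\{-B,a,B\}$, and
\[
S_\ep(a)=\Med\{m_-(\mu),\,|a-\mu|,\,m_+(\mu)\},
\]
where $m_\pm(\mu)$ are the $(1\pm\delta)/2$ quantiles of $|x_1-\mu|$ (ZCY04, Lemma A.2). These quantiles are smooth and even in $\mu$, and equal $\Phi^{-1}(3/4)+O(\ep)$. For $|a|\le1/2$ and small $\ep$ we have $S_\ep(a)=m_-(\mu)$, and $\mu^2\le B|a|$. It follows that for all $a$,
\begin{equation}\label{scale}
S_\ep(a)=\Phi^{-1}(3/4)+O(\ep),\qquad|S_\ep(a)-S_\ep(0)|\le C\ep|a|.
\end{equation}
So $A$ and $\UF$ are comparable. By (\ref{coer}), all minimizers of $A$ are $O(\ep)$, and they are zero if $x_0=0$ or $y_0=0$.

In the remaining case put $z=\sgn(y_0)x_0/\|x_0\|$ and $h=z'v$. For $\beta=O(\ep)$ and $h>0$, the ratio of the outlier is bounded below by a positive constant. Thus, for small $\ep$,
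\[
M(\beta,v)=b\{1+\rho(\beta,v)^2\}^{1/2}-\beta'v.
\]
Let $v\to\pm\ell$, where $\ell\perp z$. Since $b\le1$,
\[
A(\beta)\ge S_\ep(0)\big[|\beta'\ell|+b\{1+\rho(\beta,\ell)^2\}^{1/2}\big]\ge S_\ep(0)\,b\,(1+\|\beta\|^2)^{1/2}.
\]
Now take $t=N\ep^2$ with $N$ a large constant. By (\ref{scale}),
\[
A(tz)\le S_\ep(0)\sup_{0\le h\le1}(1+C'\ep h)\big(b\sqrt{1+t^2}-th\big)\le S_\ep(0)\,b\sqrt{1+t^2}.
\]
The last two displays show that every minimizer has norm at most $t$. \pend

\head{Remarks 3.2}

(I) For $p\ge2$, Corollary 3.1 contradicts the formula in Proposition 3.3 of Z18b, although it confirms the conclusion there that the IF is bounded. That derivation treats the ratio as symmetric about zero for every $\beta$. By (\ref{clean}), its center is $-\beta'v$.

(II) Under (N), the gross-error sensitivity of $T^*$ is $0$, whereas its maximum bias is $2b\sim\pi\ep$. The harmful point masses approach the true fit as $\ep\to0$, so the IF does not detect them.

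\section{Rates of convergence under contamination}

\subsection{The rates}

Assume (N). The data consist of $n$ independent observations from $F$ and $m=m(n)$ outliers. Of the outliers, $m_j\ge\kappa m$ are equal to the fixed point $(\tilde y_j,\tilde x_j)$, for $j=1,\dots,k$, where $\kappa>0$ is fixed. Put $\ep=m/(n+m)$, so that $\delta=m/n$ and $b=\tan(\pi\delta/2)$. We assume:

\head{(C)} $1\le k\le p-1$, the $\tilde x_j$ are linearly independent, $\limsup\ep<1/2$, and
\[
\min_j|\tilde y_j-\tilde x_j'\beta_0|/\|\tilde x_j\|>2\limsup b.
\]

If $\ep\to0$, the last condition only requires nonzero residuals. Write $M_n$ and $\UF_n$ for the sample versions, and let $T_n^*$ be any minimizer of $\UF_n$. One exists by lower semicontinuity and (\ref{coer}). Probabilities are outer probabilities where necessary.

\head{Proposition 4.1} Assume (N) and (C). Let $\lambda_n=1$ if $k=p-1$ and $\lambda_n=\log n$ otherwise, and put
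\[
r_n=\min\Big\{\ep,\ \Big(\frac{\lambda_n}{n\ep^2}\Big)^{1/3}\Big\}.
\]
\begin{itemize}
\item[(i)] $\|T^*_n-\beta_0\|=O_P(n^{-1/2}+r_n)$.
\item[(ii)] If $k=p-1$ and $m/\sqrt n\to\infty$, the order is exact: $r_n/\|T_n^*-\beta_0\|=O_P(1)$.
\item[(iii)] For every $k$, if $m\asymp n^{4/5}$, then $\liminf P(\|T_n^*-\beta_0\|\ge cn^{-1/5})>0$ for some $c>0$.
\end{itemize}

For $k=p-1$, and in particular for a single point mass when $p=2$, the errors are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
outliers&$m=O(n^{1/2})$&$n^{1/2}\ll m\lesssim n^{4/5}$&$m\gtrsim n^{4/5}$&$m\asymp n$\\
error&$O_P(n^{-1/2})$&$m/n$&$(n/m^2)^{1/3}$&$n^{-1/3}$\\
\hline
\end{tabular}
\end{center}

\subsection{Two lemmas}

Let $z_j=\sgn(\tilde y_j)\tilde x_j$, $\cE=\operatorname{span}\{z_j\}$ and $\cL=\cE^\perp$, and let $\SL$ be the unit sphere of $\cL$. Put
\[
K=\{v:\|v\|=1,\ z_j'v>0\text{ for all }j\},\qquad\psi(v)=\sum_j\frac{m_j}m\sgn(z_j'v).
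\]
The closure $\bar K$ contains $\SL$. Fix $D$ strictly between the two sides of the last inequality in (C). For $\|\beta\|\le D$, every outlier has a residual with the sign of $\tilde y_j$.

Let $\mathbb P_n$ be the empirical measure of the clean observations, and let $\Gn=\sqrt n(\mathbb P_n-F)$. For $\|\beta\|\le D$ and $|s|\le\delta$, put $\sigma=\{1+\rho(\beta,v)^2\}^{1/2}$ and define
\begin{gather*}
Q_s(\beta,v)=\sigma\tan(\pi s/2)-\beta'v,\qquad c_s=\tfrac\pi2\,\sigma\sec^2(\pi s/2),\\
Y_s(\beta,v)=c_s\,\Gn f_{\beta+Q_sv,v},\qquad\hat Q_s=Q_s+n^{-1/2}Y_s.
\end{gather*}
We drop the subscript when $s=\delta$. Finally, put $R_n=n^{-3/4}\log n$.

The level sets of $f_{\gamma,v}$ are Boolean combinations of boundedly many halfspaces, so these functions form a VC-subgraph class. Moving $(\gamma,v)$ by at most $d$ changes $f_{\gamma,v}$ only on
\begin{equation}\label{env}
\{|y-x'\gamma|\le d\|x\|\}\cup\{|x'v|\le d\|x\|\},
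\end{equation}
a set of probability at most $Cd$. We use the standard maximal inequality: for a VC-subgraph class with envelope $\bar f$, one has $E\sup|\Gn f|\le C(F\bar f^2)^{1/2}$ (van der Vaart and Wellner (1996) (VW96), Theorems 2.6.7 and 2.14.1). In particular, $Y_s=O_P(1)$ uniformly.

Write $d$ for the distance between $(\beta,v)$ and $(\beta_1,v_1)$. Bernstein's inequality on a $1/n$-net, with (\ref{env}) bounding the discretization error, gives
\begin{equation}\label{glob}
|Y(\beta,v)-Y(\beta_1,v_1)|\le O_P(1)\big\{(d\log n)^{1/2}+n^{-1/2}\log n\big\}
\end{equation}
uniformly over all pairs. The same bound holds for $\Gn f_{\gamma,v}$ with $\gamma$ in a bounded set.

The logarithm disappears when one point is fixed. For nonrandom $(\beta_1,v_1)$, which may depend on $n$, and any nonrandom $d_n>0$,
\begin{equation}\label{loc}
|Y(\beta,v)-Y(\beta_1,v_1)|\le O_P(1)\,d_n^{1/2}(1+d/d_n)^{3/4}
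\end{equation}
uniformly in $(\beta,v)$. Indeed, by (\ref{env}) and the maximal inequality, the supremum over $d\le2^jd_n$ has expectation at most $C(2^jd_n)^{1/2}$, and $\sum_j2^{j/2-3j/4}<\infty$.

The first lemma is a uniform Bahadur representation.

\head{Lemma 4.1} There is an $h_0>0$ such that, with probability tending to one, the following hold for all $\|\beta\|\le D$.
\begin{itemize}
\item[(a)] $M_n(\beta,v)\le\max\{0,\hat Q_{\delta\psi(v)}(\beta,v)+R_n\}$ for all $v$.
\item[(b)] $\UF_n(\beta)\ge\hat Q(\beta,v)-2R_n$ for all $v\in\bar K$ at distance less than $h_0$ from $\cL$.
\end{itemize}

\head{Proof:} By (\ref{clean}), $Ff_{\beta+tv,v}+s=-(t-Q_s)/c_s+O((t-Q_s)^2)$. Take $t=\hat Q_s\pm R_n$, so that $t-Q_s=O_P(n^{-1/2})$. By (\ref{glob}), uniformly,
\[
\mathbb P_nf_{\beta+tv,v}+s=\mp R_n/c_s+O_P(n^{-3/4}\sqrt{\log n}),
\]
and the first term determines the sign.

For $t\ge0$, the sum of $f_{\beta+tv,v}$ over the outliers is at most $n\delta\psi(v)$. Hence (\ref{sign}) and monotonicity in $t$ give (a).

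If $v\in K$ is within $h_0$ of $\cL$, all outlier ratios exceed $c/h_0$ for a constant $c>0$. For small $h_0$ this exceeds $\sup\hat Q$ with probability tending to one. The outlier sum is then $n\delta$, and $M_n\ge\hat Q-R_n$. Passing to $\bar K$ by (\ref{glob}) gives (b). \pend

\medskip
Write $\hb=T_n^*=\hat\tau+\hat u$, with $\hat\tau\in\cE$ and $\hat u\in\cL$. Part (a) gives $\UF_n(0)\le b+O_P(n^{-1/2})$. By (\ref{coer}), and by (b) at $v=-\hat u/\|\hat u\|$,
\begin{equation}\label{crude}
\|\hb\|\le2b+O_P(n^{-1/2}),\qquad\hat u=O_P(n^{-1/2}).
\end{equation}
In particular $\|\hb\|\le D$ with probability tending to one.

The second lemma reduces the problem to the directions in $\SL$. For bounded $g$ on $\SL$ and for $\tau\in\cE$, let
\[
\Gamma(g)=\min_{u\in\cL}\sup_{v\in\SL}\{g(v)-u'v\},\qquad
V_n(\tau)=b(1+\|\tau\|^2)^{1/2}+n^{-1/2}\,\Gamma\big(Y(\tau,\cdot)\big).
\]
The map $\Gamma$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. A minimizing $u$ has norm at most $2\sup|g|$. If $k=p-1$, then $\SL=\{\pm\ell\}$ and $\Gamma(g)=\{g(\ell)+g(-\ell)\}/2$.

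\head{Lemma 4.2} Suppose that $\sqrt n\,b\to\infty$.
\begin{itemize}
\item[(a)] $\UF_n(\hb)\ge V_n(\hat\tau)-O_P(R_n)$.
\item[(b)] There are a unit vector $\zeta\in\cE$ and a constant $c_1\in(0,1)$ such that, for every nonrandom sequence $t\le c_1b$ with $\sqrt n\,t\to\infty$,
\[
\UF_n(\hb)\le V_n(t\zeta)+O_P\Big(\frac{\lambda_n}{nt}+R_n\Big).
\]
\end{itemize}

\head{Proof:} (a) For $v\in\SL$ we have $Q(\hb,v)\ge b(1+\|\hat\tau\|^2)^{1/2}-\hat u'v$. By (\ref{glob}) and (\ref{crude}), replacing $Y(\hb,v)$ by $Y(\hat\tau,v)$ changes $\hat Q$ by $O_P(R_n)$. Now apply Lemma 4.1(b).

(b) Let $\zeta$ be the unit vector along $\sum_jz_j$. Because the $z_j$ form a basis of $\cE$, there is a $c_0>0$ with $\zeta'v\ge c_0h$ on $K$, where $h$ is the distance of $v$ from $\cL$. Let $\sqrt n\,u$ attain the minimum in $\Gamma(Y(t\zeta,\cdot))$, and put $\beta=t\zeta+u$. Then $u=O_P(n^{-1/2})=o_P(t)$. We bound $\UF_n(\beta)$ by Lemma 4.1(a).

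For $v\notin K$ we have $\psi(v)\le1-\kappa$. By convexity of the tangent, for small $c_1$,
\[
Q_{\delta\psi(v)}(\beta,v)\le(1+\|\beta\|)(1-\kappa)b+\|\beta\|\le(1-\kappa/2)b+O_P(n^{-1/2}).
\]
Since $V_n(t\zeta)\ge b-O_P(n^{-1/2})$, these directions may be ignored.

For $v\in K$, write its $\cL$-component as $\sqrt{1-h^2}\,v_0$ with $v_0\in\SL$. Then $\|v-v_0\|\le2h$ and
\[
Q(\beta,v)\le b(1+t^2+\|u\|^2)^{1/2}-c_0th-u'v_0+\|u\|h.
\]
Using (\ref{glob}) to replace $Y(\beta,v)$ by $Y(t\zeta,v)$, we obtain, uniformly on $K$,
\[
\hat Q(\beta,v)\le V_n(t\zeta)+O_P(R_n)+\Big[n^{-1/2}|Y(t\zeta,v)-Y(t\zeta,v_0)|-\tfrac12c_0th\Big].
\]
Apply (\ref{glob}) and maximize over $h$. The bracket is then at most $O_P(\log n/(nt)+R_n)$.

If $k=p-1$, apply instead (\ref{loc}) at the two points $(t\zeta,\pm\ell)$, with $d_n=1/(nt^2)$. The bracket is at most
\[
(nt)^{-1}\big\{O_P(1)(1+2h/d_n)^{3/4}-c_0h/(2d_n)\big\}\le O_P\big((nt)^{-1}\big).
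\]
Since $\UF_n(\hb)\le\UF_n(\beta)$, this proves (b). \pend

\subsection{Proof of Proposition 4.1}

It suffices to argue along subsequences, so we may assume that $b$ converges and treat each case below separately. Put $r=\min\{b,(\lambda_n/(nb^2))^{1/3}\}$. Since $b\asymp\ep$, we have $r\asymp r_n$.

\head{(i)} If $\sqrt n\,b$ is bounded, or if $r=b$, the claim follows from (\ref{crude}). Otherwise put
\[
a=br^2=(\lambda_nr/n)^{1/2}.
\]
Then $\lambda_n/(nr)=ba$. Also $r\ge cn^{-1/3}$, so $R_n=o(a)$. Use (\ref{glob}) if $k<p-1$, and (\ref{loc}) with $d_n=r$ if $k=p-1$. In both cases, uniformly in $\|\tau\|\le D$,
\[
n^{-1/2}\big|\Gamma(Y(\tau,\cdot))-\Gamma(Y(0,\cdot))\big|\le O_P(a)(1+\|\tau\|/r)^{3/4}.
\]
Combining the two parts of Lemma 4.2, with $t=c_1r$, gives
\[
c\,a\,(\|\hat\tau\|/r)^2\le b\{(1+\|\hat\tau\|^2)^{1/2}-1\}\le O_P(a)(1+\|\hat\tau\|/r)^{3/4}.
\]
Thus $\hat\tau=O_P(r)$, and (\ref{crude}) completes the proof.

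\head{(ii)} Here $\lambda_n=1$, $r\to0$, $\sqrt n\,r\to\infty$ and $br^2\le(r/n)^{1/2}$. Let $\eta_n\downarrow0$ be arbitrary and put $\Omega_n=\{\|\hb\|\le\eta_nr\}$. We must show that $P(\Omega_n)\to0$. In both cases below we use the fact that two linear forms in the normal vector $(y,x)$ differ in sign with probability equal to their angle divided by $\pi$.

\smallskip
\emph{Case 1: $nr^3$ is bounded.} This includes fixed $\ep$. We show that fits close to $0$ have a large unfitness in some direction near $\ell$.

Put $a=1/(nr)$ and $h_n=1/(nr^2)$. Then $h_n\to0$, $nh_n\to\infty$, $(r/n)^{1/2}=O(a)$ and $R_n=o(a)$. Lemma 4.2(b) with $t=c_1r$, together with (\ref{loc}), gives
\begin{equation}\label{up1}
\UF_n(\hb)\le V_n(0)+a\xi_n,\qquad\xi_n=O_P(1).
\end{equation}
Fix $w\in K\cap\cE$, let $v(h)=\ell\cos h+w\sin h$, and put
\[
B_n(s)=h_n^{-1/2}\{Y(0,v(sh_n))-Y(0,\ell)\},\qquad s>0.
\]
For fixed $s$, average the bounds of Lemma 4.1(b) at $v=v(sh_n)$ and at $-\ell$. On $\Omega_n$ we have $|\hb'(v-\ell)|\le\eta_nsa$. Also on $\Omega_n$, by (\ref{loc}) with $d_n=\eta_nr$, replacing $\hb$ by $0$ in $n^{-1/2}Y$ costs $o_P(a)$ in each of the two directions. Since $(h_n/n)^{1/2}=a$,
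\begin{equation}\label{low1}
\UF_n(\hb)\ge V_n(0)+\tfrac12aB_n(s)-o_P(a)\qquad\text{on }\Omega_n.
\end{equation}

Now $Y(0,v)=\frac\pi2(1+b^2)\,\Gn f_{bv,v}$. As $v$ moves from $\ell$ to $v(h)$, the sign of $x'v$ changes with probability $h/\pi$. The sign of $y-bx'v$ changes with probability $bh/(\pi\sqrt{1+b^2})+o(h)$. Two or more changes along the way have probability $O(h^2)$. So the covariance of $B_n(s)$ and $B_n(s')$ tends to a positive constant times $\min(s,s')$. Lindeberg's condition holds because $nh_n\to\infty$. Hence the finite-dimensional laws of $B_n$ converge to those of a nondegenerate Brownian motion $B$.

By (\ref{up1}) and (\ref{low1}), for each finite $I\subset(0,\infty)$ and each $N$,
\[
\limsup P(\Omega_n)\le\limsup P(2\xi_n>N)+P\big(\max\nolimits_IB\le N+1\big).
\]
Choosing first $N$ and then $I$ makes the right side arbitrarily small.

\smallskip
\emph{Case 2: $nr^3\to\infty$.} Then $b\to0$, since $nr^3\le b^{-2}$. We show that some fit away from $0$ has a small unfitness.

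Choose $\theta_n\to0$ so slowly that $\eta_n/\theta_n\to0$ and $n(\theta_nr)^3\to\infty$. Put $t_n=\theta_nr$ and $a=(t_n/n)^{1/2}$. Then $t_n/b\to0$, and each of $bt_n^2$, $1/(nt_n)$ and $R_n$ is $o(a)$. By Lemma 4.2(a) and (\ref{loc}),
\[
\UF_n(\hb)\ge V_n(0)-o_P(a)\qquad\text{on }\Omega_n.
\]
By Lemma 4.2(b), for each fixed $s>0$ we have $\UF_n(\hb)\le V_n(0)+aB_n(s)+o_P(a)$, where now
\[
B_n(s)=\tfrac12t_n^{-1/2}\sum_\pm\{Y(st_n\zeta,\pm\ell)-Y(0,\pm\ell)\}.
\]
Here $Y(t\zeta,\pm\ell)=\frac\pi2\sigma(1+b^2)\,\Gn f_{t\zeta\pm b\sigma\ell,\,\pm\ell}$ with $\sigma=\sqrt{1+t^2}$. For either sign, the function $f$ differs from its value at $t=0$ with probability $t/\pi+o(t)$. These events are nested in $t$ up to probability $o(t)$. They occur for both signs with probability $O(t^2/b)=o(t)$. As $nt_n\to\infty$, the finite-dimensional laws of $B_n$ again converge to those of a nondegenerate Brownian motion $B$. Therefore
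\[
\limsup P(\Omega_n)\le P\big(\min\nolimits_IB\ge0\big)
\]
for every finite $I\subset(0,\infty)$, and the right side can be made arbitrarily small.

\head{(iii)} Now $b\asymp n^{-1/5}$. Put $a=(b/n)^{1/2}\asymp b^3$. Both $\lambda_n/(nb)$ and $R_n$ are $o(a)$.

For $\theta\in\cE$ with $\|\theta\|\le1$ and for $v\in\SL$, define $W_n$ by
\[
Y(b\theta,v)=Z_n(v)+\sqrt b\,W_n(\theta,v),\qquad Z_n(v)=\tfrac\pi2\Gn f_{0,v}.
\]
By (\ref{glob}), uniformly,
\[
W_n(\theta,v)=\tfrac\pi2b^{-1/2}\,\Gn(f_{b(\theta+v),v}-f_{0,v})+o_P(1).
\]
The functions on the right form VC-subgraph classes of bounded index, with envelope $Cb^{-1/2}1\{|y|\le2b\|x\|\}$. Their squared $L^2(F)$ increments are at most $C(\|\theta-\theta_1\|+\|v-v_1\|)$, and $nb\to\infty$. By the central limit theorem for classes changing with $n$ (VW96, Theorem 2.11.22), $W_n$ converges weakly in the supremum norm to a continuous centered Gaussian process $W$.

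Substituting $y=b\xi$ shows that the covariance of $W$ is a positive multiple of the inner product, in $L^2(d\xi\otimes N(0,I_p))$, of the functions
\[
g_{\theta,v}(\xi,x)=\sgn(x'v)\big(1\{\xi<x'(\theta+v)\}-1\{\xi<0\}\big).
\]
The function $\varphi(\xi,x)=\xi\,x'\zeta\,1\{|\xi|\le2\|x\|\}$ belongs to this space. Because $x'v$ is independent of $(x'\theta,x'\zeta)$,
\[
\langle g_{\theta,v},\varphi\rangle=\tfrac12E\big[\sgn(x'v)\,x'\zeta\,(x'\theta+x'v)^2\big]=\sqrt{2/\pi}\;\zeta'\theta.
\]
So every multiple of $(\theta,v)\mapsto\zeta'\theta$ lies in the Cameron--Martin space of $W$, and hence in the support of its law. For every $N$, the event
\[
\sup_{\theta,v}|W_n(\theta,v)+N\zeta'\theta|<1
\]
therefore has probability bounded away from zero for large $n$. On this event,
\[
\Big|V_n(b\theta)-b(1+b^2\|\theta\|^2)^{1/2}-n^{-1/2}\Gamma(Z_n)+aN\zeta'\theta\Big|\le a.
\]
If in addition $\|\hat\tau\|\le c_1b/2$, then Lemma 4.2 with $t=c_1b$ gives
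\[
-Nc_1/2-1\le b^3/a-Nc_1+1+o_P(1).
\]
For large $N$ this has probability tending to zero. Thus $\liminf P(\|\hat\tau\|>c_1b/2)>0$. \pend

\section{Discussion and closing remarks}

A point mass is the customary test of local robustness, but it is an unusually easy one for the deepest projection regression functional. Outside a wedge that closes as $\ep\to0$, it causes no bias, and $p$ points with independent carriers are needed before such outliers can move the functional. The IF therefore gives no information about the sensitivity of $T^*$ or of the P-estimate.

Zero bias does not make the outliers harmless. With $p-1$ outlying points, root-$n$ consistency is lost as soon as $m\gg\sqrt n$, and the estimator is least accurate when $m\asymp n^{4/5}$. Standard errors derived at the uncontaminated model then have the wrong order of magnitude, even though the estimator remains consistent.

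The results have limits. For $T^*$ they assume spherical carriers, as does the IF analysis of Z18b, so a model with an intercept is not covered. The rates are proved at the normal model. For $k<p-1$ we have an upper bound with a logarithmic factor, and a lower bound only at $m\asymp n^{4/5}$. We expect part (ii) of Proposition 4.1 to hold for every $k$ with $\lambda_n=1$, but have not proved it.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. \emph{Ann. Statist.} 30, 1737--1759.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. \emph{Ann. Statist.} 21, 965--990.

Van Aelst, S. and Rousseeuw, P. J. (2000). Robustness of deepest regression. \emph{J. Multivariate Anal.} 73, 82--106.

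van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

Zuo, Y. (2018a). On general notions of depth for regression. arXiv:1805.02046.

Zuo, Y. (2018b). Robustness of the deepest projection regression functional. arXiv:1806.09611.

Zuo, Y. (2019a). Computation of projection regression depth and its induced median. arXiv:1905.11846.

Zuo, Y. (2019b). Depth induced regression medians and uniqueness. arXiv:1906.10461.

Zuo, Y., Cui, H. and Young, D. (2004). Influence function and maximum bias of projection depth based estimators. \emph{Ann. Statist.} 32, 189--218.
}
\end{document}
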